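# A convexity criterion for monotonic cumulative dose response in incoherent feedforward motifs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the cumulative dose response (cDR) of an incoherent feedforward motif is monotonic in the dose $u$. The output obeys $\dot y=u\varphi(y)-z\psi(y)$, where $z$ is the intermediate signal and the ratio $\psi/\varphi$ of the smooth kinetic laws has positive derivative. We prove that the cDR is strictly increasing for all stable positive linear intermediate systems, all nonnegative intermediate initial states, all initial outputs not above the adapted value, and all horizons, **if and only if $\varphi/\psi$ is convex**. Sufficiency extends to nonlinear intermediates whose signal grows at most proportionally to the dose, under a bound on the initial output. The proof uses a level-crossing test that contains the two sign conditions of Wafi, de Oliveira and Sontag and applies in cases where both fail. For $\dot y=u-zy$, this establishes the monotonicity that those authors observed numerically for general intermediate initial states. With a positive linear intermediate and an initial output not above the adapted value, the cDR of this motif is also strictly concave. For an output activated and deactivated with Michaelis constants $K_1$ and $K_2$, the criterion reads $K_2(K_1-1)\ge1$.

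## 1 Introduction

Many signaling systems answer a sustained stimulus with a pulse and then return to their resting level. When that level does not depend on the strength of the stimulus, the system *adapts perfectly*. Its steady state then says nothing about the dose, and one has to examine the transient [4].

Two measurements of the transient are common. The *dose response* (DR) is the output at a prescribed time. The *cumulative dose response* (cDR) is the integral of the output up to that time, as in assays of the cytokines secreted by T cells [1]. If a class of models always has a monotonic cDR, then a nonmonotonic measured curve excludes the whole class. It is therefore useful to know exactly how far such a class extends.

In an *incoherent feedforward motif* (IFFM), the input acts on the output along a direct path and, with the opposite sign, through an intermediate species. Gupta and Sontag [1] proved that two scalar IFFMs have monotonic cDR, although the DR need not be monotonic. Wafi, de Oliveira and Sontag [2] allowed an $n$-dimensional positive linear intermediate. They wrote the slope of the cDR as the integral of a sensitivity term against a kernel. Their main theorem gives monotonicity when the sensitivity term has one sign, or when its primitive has one sign and the kernel is monotone. Janković et al. [3] obtained sufficient bounds for nonlinear regulators with feedback and resource competition, for outputs that decay at a constant rate.

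When the intermediate controls the degradation of the output, the kernel need not be monotone. For the basic motif $\dot y=u-zy$, the proof in [2] requires the intermediate to start on the ray of equilibria and the output to start at its adapted value. Other initial states are treated there by simulation, and minimal structural conditions are left as an open problem. The contributions of this paper are the following.

- We give a level-crossing test for general output dynamics that contains [2, Theorem 1] (Theorem 1).
- For $\dot y=u\varphi(y)-z\psi(y)$ with $\varphi/\psi$ decreasing and convex, we prove strict monotonicity under two inequalities on $\partial_u z$. The signal $z\ge0$ may depend on time in any continuous way (Theorem 2).
- We prove that this convexity is necessary and sufficient for monotonicity over all positive linear intermediates and all initial outputs not above the adapted value (Theorem 3).
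- We extend the results of [2] on four canonical motifs to further initial states, and we treat enzymatic outputs and a class of cooperative nonlinear intermediates (Section 4).

## 2 Theoretical Framework

Inequalities between vectors are entrywise, and $s^\pm:=\max\{\pm s,0\}$. The dose $u>0$ is constant in time. Initial conditions never depend on $u$.

### 2.1 IFFM dynamics

A *positive linear intermediate* is a system

$$
\dot x=Ax+bu,\qquad z=c^\top x,\qquad x(0)=x_0\ge0, \tag{1}
$$

where $A\in\mathbb R^{n\times n}$ is Metzler and Hurwitz and $b,c>0$. This is the class used in [2]. Its signal is

$$
z_u(t)=h(t)+u\,r(t),\qquad h(t):=c^\top e^{At}x_0,\qquad r(t):=\int_0^tc^\top e^{As}b\,ds. \tag{2}
$$

Here $h\ge0$, and $r$ increases strictly from $0$ to $r_\infty:=-c^\top A^{-1}b$. We put $H(t):=\int_0^th$ and $R(t):=\int_0^tr$.

More generally, an *intermediate signal* is any function $z_u(t)\ge0$ such that $z_u(t)$ and $\partial_uz_u(t)$ are jointly continuous in $(u,t)$ and $z_u(0)$ does not depend on $u$.

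The output satisfies

$$
\dot y=u\,\varphi(y)-z_u(t)\,\psi(y),\qquad y(0)=y_0\in I, \tag{3}
$$

where $I$ is an interval with nonempty interior $I^\circ$.

**Assumption A.** The functions $\varphi,\psi$ are $C^2$ on an open set containing $I$, and

$$
\varphi>0,\qquad \psi\ge0,\qquad \varphi\psi'-\varphi'\psi>0\qquad\text{on } I .
$$

For every $u>0$ and every continuous $z\ge0$, solutions of (3) that start in $I$ exist for all $t\ge0$ and remain in $I$.

Thus $\psi/\varphi$ is strictly increasing. On $I^\circ$ the function

$$
\rho:=\varphi/\psi
$$

is positive with $\rho'<0$, and the output nullcline is $z/u=\rho(y)$. With the intermediate (1), the adapted value $y_{\rm ss}$ solves $\rho(y_{\rm ss})=r_\infty$. When it exists, the condition $y_0\le y_{\rm ss}$ is equivalent to

$$
r_\infty\,\psi(y_0)\le\varphi(y_0). \tag{4}
$$

We use (4) in either case.

### 2.2 Cumulative dose response and its slope

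For a horizon $T>0$, let $\mathrm{cDR}(u,T):=\int_0^Ty_u(t)\,dt$.

We recall the representation of its slope from [2]. Consider any $C^1$ output equation $\dot y=F(x_u(t),y,u)$; in (3), the signal $z_u$ plays the role of $x_u$. Along the solution, set

$$
a_u:=-\partial_yF,\qquad g_u:=\partial_xF\,\partial_ux_u+\partial_uF,\qquad \lambda_u(t):=\int_t^Te^{-\int_t^sa_u(\tau)d\tau}ds .
$$

The sensitivity $q=\partial_uy_u$ solves $\dot q+a_uq=g_u$ with $q(0)=0$. Variation of parameters and Fubini's theorem give

$$
\partial_u\mathrm{cDR}(u,T)=\int_0^T\lambda_ug_u\,dt . \tag{5}
$$

The kernel is positive on $[0,T)$ and satisfies

$$
\dot\lambda_u=-1+a_u\lambda_u,\qquad \lambda_u(T)=0 . \tag{6}
$$

For (3),

$$
a_u=z_u\psi'(y)-u\varphi'(y),\qquad g_u=\varphi(y)-\psi(y)\,\partial_uz_u . \tag{7}
$$

We drop the subscript $u$ when the dose is fixed.

## 3 On the monotonicity of $\mathrm{cDR}(u,T)$

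We first regroup (5) by the levels of an auxiliary function $w\in C^1[0,T]$. Call $\xi\in\mathbb R$ a *regular level* of $w$ if $\xi\notin\{w(0),w(T)\}$ and $\dot w(t)\ne0$ whenever $w(t)=\xi$. By Sard's theorem almost every level is regular. A regular level is attained finitely often, and upward and downward crossings alternate. For such a level, define

$$
N_w(\xi):=\sum_{t:\,w(t)=\xi}\lambda(t)\,\operatorname{sgn}\dot w(t).
$$

**Theorem 1.** *Consider any $C^1$ output equation, and fix $u,T>0$. Suppose that $g\ge\chi(w)\dot w$ on $[0,T]$ for some $w\in C^1[0,T]$ and some bounded Borel function $\chi\ge0$. Then*

$$
\partial_u\mathrm{cDR}(u,T)\ge\int_{\mathbb R}\chi(\xi)N_w(\xi)\,d\xi . \tag{8}
$$

*In particular, the slope is nonnegative if $N_w(\xi)\ge0$ at all regular levels with $\chi(\xi)>0$.*

*Proof.* Since $\lambda\ge0$, (5) gives $\partial_u\mathrm{cDR}\ge\int_0^T\lambda\chi(w)\dot w\,dt$. The area formula [7, Section 3.3] states that

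$$
\int_0^Tf\,|\dot w|\,dt=\int_{\mathbb R}\ \sum_{t:\,w(t)=\xi}f(t)\,d\xi
$$

for bounded Borel $f$. Take $f=\lambda\,\chi(w)\operatorname{sgn}\dot w$. ∎

Both conditions of [2, Theorem 1] are special cases, after replacing $y$ by $-y$ if necessary.

- The first is $g\ge0$, which corresponds to $\chi=0$.
- The second is that $G(t):=\int_0^tg$ is nonnegative and $\dot\lambda$ has one sign. That sign is negative, because $\dot\lambda(T)=-1$. With $w=G$ and $\chi=1$, every sum $N_w=\lambda(t_1)-\lambda(t_2)+\cdots$ is then nonnegative.

We shall instead take $w=y$. The next lemma shows that the alternating sums are then positive whether or not $\lambda$ is monotone.

**Lemma 1.** *Let Assumption A hold, with $\rho$ convex on $I^\circ$. Let $y$ solve (3) for any continuous $z\ge0$. Then $N_y(\xi)>0$ at every regular level $\xi>y_0$ that $y$ attains on $[0,T]$.*

*Proof.* Define

$$
S:=y+u\lambda\varphi(y),\qquad \sigma(\eta):=\eta+\frac{\varphi\psi}{\varphi\psi'-\varphi'\psi}(\eta),\qquad \omega:=z\,\frac{\varphi\psi'-\varphi'\psi}{\varphi}(y)\ge0 .
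$$

By (3), (6) and (7),

$$
\dot S=-z\psi+uz\lambda(\varphi\psi'-\varphi'\psi)=\omega\,\bigl(S-\sigma(y)\bigr),\qquad S(T)=y(T). \tag{9}
$$

On $I^\circ$ we have $\sigma(\eta)=\eta-\rho(\eta)/\rho'(\eta)$, so $\sigma'=\rho\rho''/(\rho')^2\ge0$. By continuity, $\sigma$ is nondecreasing on $I$. The level $\xi$ is crossed, so $\xi\in I^\circ$ and $\sigma(\xi)>\xi$.

Put $D:=S-\sigma(\xi)$. By (9), $\dot D\le\omega D$ while $y\ge\xi$, and $\dot D\ge\omega D$ while $y\le\xi$. For $s<t$ write $\theta(s,t):=\exp(-\int_s^t\omega)\in(0,1]$. Integrating the two inequalities gives

$$
\begin{aligned}
D(s)&\ge\theta(s,t)D(t)&&\text{if } y\ge\xi \text{ on }[s,t],\\
D(s)&\le\theta(s,t)D(t)&&\text{if } y\le\xi \text{ on }[s,t].
\end{aligned}\tag{10}
$$

Let $t_1<\dots<t_k$ be the crossing times of $\xi$, and set $D_j:=D(t_j)$ and $\theta_j:=\theta(t_j,t_{j+1})$. Since $\xi>y_0$, the crossings with odd index are upward. Hence (10) gives, for $j<k$,

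$$
D_j^-\le\theta_jD_{j+1}^-\quad(j\text{ odd}),\qquad D_j^+\le\theta_jD_{j+1}^+\quad(j\text{ even}). \tag{11}
$$

Now write $D_j=D_j^+-D_j^-$ and group the terms of the alternating sum:

$$
\sum_{j=1}^k(-1)^{j+1}D_j=D_1^++\sum_{\substack{j<k\\ j\text{ even}}}(D_{j+1}^+-D_j^+)+\sum_{\substack{j<k\\ j\text{ odd}}}(D_{j+1}^--D_j^-)-E. \tag{12}
$$

Here $E=D_k^+$ if $k$ is even and $E=D_k^-$ if $k$ is odd. By (11), every term on the right except $-E$ is nonnegative. By the definition of $S$,

$$
u\varphi(\xi)N_y(\xi)=\sum_{j=1}^k(-1)^{j+1}\bigl(D_j+\sigma(\xi)-\xi\bigr). \tag{13}
$$

*Case 1: $k$ is odd.* Equations (12) and (13) give

$$
u\varphi(\xi)N_y(\xi)\ge\sigma(\xi)-\xi-D_k^-=\min\{\sigma(\xi),S(t_k)\}-\xi .
$$

This is positive, because $\sigma(\xi)>\xi$ and $S(t_k)-\xi=u\lambda(t_k)\varphi(\xi)>0$.

*Case 2: $k$ is even.* Then $y\le\xi$ on $[t_k,T]$, and $D(T)=y(T)-\sigma(\xi)<0$. By (10), $D_k<0$, so $E=0$. Moreover, $\dot y(t_k)<0$ forces $z(t_k)>0$, so $\theta_{k-1}<1$. Therefore

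$$
u\varphi(\xi)N_y(\xi)\ge D_k^--D_{k-1}^-\ge(1-\theta_{k-1})D_k^->0 .\qquad∎
$$

The lemma leads to a criterion that involves neither the output trajectory nor the kernel.

**Theorem 2.** *Let Assumption A hold, with $\rho$ convex on $I^\circ$, and let $z_u$ be any intermediate signal. Fix $u,T>0$, and suppose that on $[0,T]$*

$$
\text{(a)}\ \ u\,\partial_uz_u\le z_u,\qquad\qquad \text{(b)}\ \ \psi(y_0)\,\partial_uz_u\le\varphi(y_0).
$$

*Then $\partial_u\mathrm{cDR}(u,T)>0$.*

*Proof.* At times when $y>y_0$, (7) and (a) give

$$
ug\ge u\varphi(y)-z\psi(y)=\dot y .
$$

(For $\varphi=1$ and $\psi(y)=y$, this comparison appears in the proof of [2, Lemma 1].) At times when $y\le y_0$, we have $0\le(\psi/\varphi)(y)\le(\psi/\varphi)(y_0)$. Then (b) gives

$$
g=\varphi(y)\bigl[1-(\psi/\varphi)(y)\,\partial_uz_u\bigr]\ge0 .
$$

Thus $g\ge\chi(y)\dot y$ with $\chi=u^{-1}\mathbf 1_{(y_0,\infty)}$.

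If $\max_{[0,T]}y>y_0$, the right side of (8) with $w=y$ is positive by Lemma 1. Otherwise $g\ge0$ throughout $[0,T]$, and $g(0)=\varphi(y_0)>0$ because $\partial_uz_u(0)=0$. Then (5) is positive. ∎

Condition (a) says that the intermediate signal grows at most proportionally to the dose. Condition (b) holds automatically if $\psi(y_0)=0$.

We turn to necessity. The following lemma, proved in Appendix A, shows that a concave arc of the nullcline produces a peak in the cDR.

**Lemma 2.** *Let $y_0<y_1$, and let $\varphi,\psi$ be $C^2$ near $J=[y_0,y_1]$, with $\psi>0$, $\rho'<0$ and $\rho''<0$ on $J$. Consider*

$$
\dot y=u\varphi(y)-u\bar r(t)\psi(y),\qquad y(0)=y_0,\qquad \bar r(t):=\rho(y_0)-\bigl(\rho(y_0)-\rho(y_1)\bigr)e^{-t}.
$$

*Its solutions remain in $J$. For all sufficiently large $T$,*

$$
\mathrm{cDR}(1,T)>\lim_{u\to\infty}\mathrm{cDR}(u,T)>\lim_{u\to0}\mathrm{cDR}(u,T).
$$

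**Theorem 3.** *Under Assumption A, the following are equivalent for the system (1), (3).*

1. *The function $\rho=\varphi/\psi$ is convex on $I^\circ$.*
2. *For every positive linear intermediate, of any dimension and with any $x_0\ge0$, and every $y_0\in I$ satisfying (4), one has $\partial_u\mathrm{cDR}(u,T)>0$ for all $u,T>0$.*
3. *There is a horizon $T>0$ such that $u\mapsto\mathrm{cDR}(u,T)$ is monotonic whenever $n=2$, $A$ is diagonal, $x_0=0$ and $y_0=y_{\rm ss}\in I^\circ$.*

*Proof.* Assume statement 1. By (2), $\partial_uz_u=r\le r_\infty$ and $z_u-u\partial_uz_u=h\ge0$. So Theorem 2 gives statement 2. Statement 3 follows from statement 2.

Now suppose that $\rho$ is not convex. Then $\rho''<0$ on some interval $[y_0,y_1]\subset I^\circ$. Lemma 2 provides a horizon $T_0$ and doses $u_1<1<u_2$ such that the cDR at dose $1$ exceeds the cDR at both $u_1$ and $u_2$. For $\varepsilon>0$, take

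$$
A=\begin{bmatrix}-1/\varepsilon&0\\0&-1\end{bmatrix},\qquad b=\begin{bmatrix}1/\varepsilon\\1\end{bmatrix},\qquad c=\begin{bmatrix}\rho(y_1)\\ \rho(y_0)-\rho(y_1)\end{bmatrix},\qquad x_0=0 .
$$

Then $b,c>0$ and $r(t)=\bar r(t)-\rho(y_1)e^{-t/\varepsilon}$. In particular $r_\infty=\rho(y_0)$, so $y_0=y_{\rm ss}$.

We have $\int_0^\infty|r-\bar r|\,dt=\varepsilon\rho(y_1)$. By Grönwall's inequality, at each of the three doses the output converges uniformly on $[0,T_0]$ to that of Lemma 2 as $\varepsilon\to0$. The two strict inequalities therefore persist for small $\varepsilon$.

Finally, let $T>0$ be arbitrary and put $\alpha=T_0/T$. If $(A,b)$ is replaced by $(\alpha A,\alpha b)$, the output at dose $\alpha u$ is $y_u(\alpha t)$. The new system has a nonmonotonic cDR at horizon $T$. Hence statement 3 fails. ∎

Condition (4) cannot be weakened in statement 2. For $x_0=0$, (5) gives

$$
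\partial_u\mathrm{cDR}(0,T)=\int_0^T(T-t)\bigl(\varphi(y_0)-r(t)\psi(y_0)\bigr)dt .
$$

If (4) fails, this is negative for large $T$. The slope is then also negative at small positive doses.

## 4 Applications to IFFM models

Of the eight canonical models in [2], models 1, 3, 6 and 8 are shown there to have monotonic cDR for all admissible initial states. Table 1 lists the other four. Rescaling $u,b,c$ and $K$ absorbs the remaining constants of [2]. In Sections 4.1–4.3 the intermediate is (1), $y_0\ge0$ and $K>0$. All propositions are proved in Appendix A.

**Table 1.** Behavior of the cDR with an $n$-dimensional positive linear intermediate.

| Model in [2] | $\dot y$ | Result in [2] | Result here |
|---|---|---|---|
| 5 (IFFM1) | $u-zy$ | nondecreasing if $x_0$ lies on the equilibrium ray and $y_0=y_{\rm ss}$ | strictly increasing and concave for all $x_0\ge0$, $y_0\le y_{\rm ss}$ |
| 2 (IFFM3) | $z-uy$ | nonincreasing if $y_0=y_{\rm ss}$ | monotonic for every $T$ iff $y_0+H-r$ does not change sign |
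| 4 (IFFM4) | $\frac1{K+z}-\frac yu$ | nonmonotonic for $x_0=0$ and one value of $y_0$ | nonmonotonic for all $x_0,y_0\ge0$ |
| 7 | $\frac1u-\frac y{K+z}$ | nonmonotonic if $y_0>0$ | strictly decreasing if $y_0=0$ |

### 4.1 IFFM1: Monotonicity and concavity of $\mathrm{cDR}(u,T)$

Here $\varphi=1$, $\psi(y)=y$ and $I=[0,\infty)$, so $y_{\rm ss}=1/r_\infty$. Since $\rho(y)=1/y$ is convex, Theorem 3 gives strict monotonicity for all $x_0\ge0$ and $y_0\le y_{\rm ss}$. This covers all initial states simulated for IFFM1 in [2]. The linearity of the output equation gives more.

**Proposition 1.** *Consider $\dot y=u-z_uy$.*

1. *Suppose that $y_0r\le e^{H}$ on $[0,T]$, as is the case when $y_0\le y_{\rm ss}$. Then*
$$
(-1)^{j-1}\partial_u^j\,\mathrm{cDR}(u,T)>0\qquad\text{for all } j\ge1,\ u>0 .
$$
2. *If $y_0>y_{\rm ss}e^{H(\infty)}$, the cDR is nonmonotonic for all sufficiently large $T$.*

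*Consequently, the cDR is monotonic for all $x_0\ge0$ and all $T>0$ if and only if $y_0\le y_{\rm ss}$.*

In the first case the cDR is a Bernstein function of the dose in the sense of [8]. In particular it is strictly concave, so it cannot be sigmoidal on a linear dose axis.

### 4.2 IFFM3: An exact condition on the initial state

**Proposition 2.** *Consider $\dot y=z_u-uy$, and put $\Delta:=y_0+H-r$. The cDR is monotonic for every $T>0$ if and only if $\Delta$ does not change sign on $[0,\infty)$. It is nonincreasing if $\Delta\ge0$ and nondecreasing if $\Delta\le0$.*

### 4.3 IFFM4 and model 7: The reciprocal dose

These two models fall under Theorem 2 when $1/u$ is taken as the dose. Let $K_T:=\min_{[0,T]}(K+h)$.

**Proposition 3.** *Let $x_0\ge0$, $y_0\ge0$ and $T>0$.*

1. *For IFFM4 the cDR is nonmonotonic. Its slope is positive for $0<u\le4K_Ty_0$.*
2. *For model 7 the slope is negative whenever $uy_0\le4K_T$. The cDR is monotonic if and only if $y_0=0$.*

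### 4.4 Enzymatic outputs: A threshold in the Michaelis constants

Let $y\in I=[0,1)$ be the active fraction of a protein in a covalent modification cycle [6]. The input activates it and the intermediate deactivates it:

$$
\dot y=u\,\frac{1-y}{K_1+1-y}-z\,\frac y{K_2+y},\qquad K_1,K_2>0 . \tag{14}
$$

This is the form of the output equation in the adapting feedforward loop of Ma et al. [5].

**Proposition 4.** *Consider (1), (14).*

1. *If $K_2(K_1-1)\ge1$, then $\partial_u\mathrm{cDR}(u,T)>0$ for every positive linear intermediate, every $y_0\in[0,y_{\rm ss}]$ and all $u,T>0$.*
2. *If $K_2(K_1-1)<1$, there is $c>0$ such that the system with $\dot x=-x+u$, $z=cx$, $x_0=0$ and $y_0=y_{\rm ss}$ has a nonmonotonic cDR for all sufficiently large $T$.*

### 4.5 Nonlinear intermediate dynamics

Let $\dot x=f(x,u)$ and $z=\pi(x)\ge0$, with $f$ and $\pi$ of class $C^1$. Assume that solutions starting in $\mathbb R^n_{\ge0}$ exist for all $t\ge0$ and remain there. Assume also that $\partial_xf$ is Metzler, that $\pi$ is nondecreasing, and that

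$$
f(\alpha x,\alpha u)\le\alpha f(x,u),\qquad \pi(\alpha x)\le\alpha\pi(x)\qquad\text{for all }\alpha\ge1 . \tag{15}
$$

Networks with Michaelis–Menten activation, linear decay and a positive linear readout are examples.

**Proposition 5.** *Let Assumption A hold with $\rho$ convex, and let the intermediate be as above. Then $\partial_u\mathrm{cDR}(u,T)>0$ for all $T>0$ in each of the following cases:*

1. *$\psi(y_0)=0$, with arbitrary $x_0\ge0$ and $u>0$;*
2. *$(x_0,y_0)$ is an equilibrium for a background dose $v>0$, and $u\ge v$.*

## 5 Examples

**Both earlier sign conditions can fail.** Take IFFM1 with

$$
A=\operatorname{diag}(-1,-2),\quad b=(1,2)^\top,\quad c=(\tfrac12,\tfrac12)^\top,\quad x_0=(0,6)^\top,\quad y_0=y_{\rm ss}=1 .
$$

At $u=2$ we have $z=2-e^{-t}+2e^{-2t}$ and $r=1-\frac12(e^{-t}+e^{-2t})$.

Since $z(t)<z(0)=3$ for $t>0$, we have $\lambda(0)>1/3$ for large $T$. Then (6) gives $\dot\lambda(0)>0>\dot\lambda(T)$, so the kernel is not monotone.

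Next, $\eta:=e^t(y-1)$ solves $\dot\eta=(1-z)\eta+1-2e^{-t}$, so $\eta\to1$. Hence $g=1-ry$ satisfies $g(0)=1$ and $e^tg(t)\to-\frac12$, and it changes sign.

Neither condition of [2, Theorem 1] holds for large $T$. Theorem 3 shows that the slope is nevertheless positive.

**The position of the nonlinearity matters.** For $\varphi=1$ and Hill degradation $\psi(y)=y^p/(K^p+y^p)$ on $I=(0,\infty)$, the function $\rho=1+K^py^{-p}$ is convex for every $p>0$. Statement 2 of Theorem 3 therefore holds however steep the degradation law is. For the cycle (14) with $K_1=K_2=K$, it holds exactly when $K\ge(1+\sqrt5)/2$.

## 6 Conclusion

For outputs of the form (3) under Assumption A, convexity of the nullcline is the exact condition for a monotonic cDR over all positive linear intermediates and all initial outputs not above the adapted value. The sufficiency proof compares values of the kernel at successive crossings of an output level. It needs no monotonicity in time of the intermediate signal, and so it also covers nonlinear intermediates that satisfy the two inequalities of Theorem 2.

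Vector outputs, time-varying doses and feedback from the output to the intermediate are not treated here. For IFFM1 with a fixed $x_0\neq0$, Proposition 1 places the largest $y_0$ that gives monotonicity on all horizons between $\inf_{t>0}e^{H(t)}/r(t)$ and $e^{H(\infty)}/r_\infty$. We have not determined its value when these bounds differ.

## Appendix A Proofs

### Proof of Lemma 2

Let $y^*(t):=\rho^{-1}(\bar r(t))$. This function decreases from $y_1$ to $y_0$, with $\dot y^*<0$. The output equation reads

$$
\dot y=u\psi(y)\bigl(\rho(y)-\rho(y^*)\bigr),
$$

so $\dot y$ has the sign of $y^*-y$. Hence $y_0<y(t)<y_1$ for $t>0$.

Whenever $y=y^*$, we have $\frac d{dt}(y-y^*)=-\dot y^*>0$, so the two curves meet at most once. They do meet, since otherwise $y$ would increase forever while staying below $y^*\to y_0$. Thus $y$ first increases and then decreases, and its total variation is at most $2(y_1-y_0)$. Its limit $y_\infty$ must satisfy $\rho(y_\infty)=\rho(y_0)$, so $y_\infty=y_0$.

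On $J\times J$ define

$$
m(\xi,\eta):=\frac{\eta-\xi}{\rho(\xi)-\rho(\eta)}\quad(\xi\ne\eta),\qquad m(\xi,\xi):=-\frac1{\rho'(\xi)} .
$$

This function is continuous and positive. By strict concavity of $\rho$, it is strictly decreasing in $\eta$. The output equation becomes

$$
u\,(y-y^*)=-m(y,y^*)\,\frac{\dot y}{\psi(y)} . \tag{16}
$$

Integrating (16) and using the bound on the total variation gives

$$
\lim_{u\to\infty}\mathrm{cDR}(u,T)=\int_0^Ty^*dt>y_0T=\lim_{u\to0}\mathrm{cDR}(u,T).
$$

Now set $u=1$ and $\Gamma(\xi):=\int_{y_0}^\xi m(\eta,\eta)\,\psi(\eta)^{-1}d\eta$. By (16),

$$
\int_0^T(y-y^*)\,dt=\int_0^T\bigl[m(y,y)-m(y,y^*)\bigr]\frac{\dot y}{\psi(y)}\,dt-\Gamma(y(T)).
$$

The bracket and $\dot y$ both have the sign of $y^*-y$. So the integral on the right is positive and increasing in $T$. Since $\Gamma(y(T))\to0$, the left side is positive for all large $T$. ∎

### Proof of Proposition 1

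Variation of parameters gives

$$
y_u(t)=e^{-H(t)-uR(t)}\Bigl[y_0+u\int_0^te^{H(s)+uR(s)}ds\Bigr]. \tag{17}
$$

Let $L:=R(T)$, and define $W$ and $M$ on $(0,L)$ by

$$
W(R(t))=\frac{e^{-H(t)}}{r(t)},\qquad M(R(t))=\frac{e^{H(t)}}{r(t)} .
$$

Substituting $\tau=R(t)$ and $\eta=R(s)$, we obtain

$$
\mathrm{cDR}(u,T)=y_0\int_0^LW(\tau)e^{-u\tau}d\tau+\int_0^LM(\eta)\int_\eta^LW(\tau)\,ue^{-u(\tau-\eta)}d\tau\,d\eta .
$$

The function $W$ is continuous and decreasing, with a positive limit at $L$. Hence $W(\tau)=\nu((\tau,L])$ for a positive measure $\nu$ on $(0,L]$ with an atom at $L$. By Tonelli's theorem,

$$
\mathrm{cDR}(u,T)=\int\Bigl[y_0\int_0^\ell e^{-u\tau}d\tau+\int_0^\ell M(\ell-\tau)(1-e^{-u\tau})\,d\tau\Bigr]\nu(d\ell). \tag{18}
$$

*Part 1.* The hypothesis says that $M\ge y_0$. Subtracting the value at $u=0$ from (18) gives

$$
\mathrm{cDR}(u,T)-\mathrm{cDR}(0,T)=\int_0^L(1-e^{-u\tau})\,\mu(\tau)\,d\tau,
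$$

where

$$
\mu(\tau):=\int_{(\tau,L]}\bigl(M(\ell-\tau)-y_0\bigr)\,\nu(d\ell)\ge0 .
$$

We have $\mu>0$ near $L$, because $M(0^+)=\infty$ and $\nu$ has an atom at $L$. Finiteness of the cDR gives $\int_0^L\tau\mu(\tau)\,d\tau<\infty$. We may therefore differentiate under the integral:

$$
(-1)^{j-1}\partial_u^j\,\mathrm{cDR}(u,T)=\int_0^L\tau^je^{-u\tau}\mu(\tau)\,d\tau>0 .
$$

*Part 2.* By (17),

$$
\partial_uy_u(t)\big|_{u=0}=e^{-H(t)}\int_0^t\bigl(e^{H(s)}-y_0r(s)\bigr)ds .
$$

This tends to $-\infty$ as $t\to\infty$. So for large $T$ the cDR decreases near $u=0$.

As $u\to\infty$, the second term in (18) increases to $\int_0^LMW\,d\eta=\int_0^Tdt/r(t)$. This is infinite because $r(t)=O(t)$. Thus the cDR is not monotonic.

The final assertion follows from part 1 and from part 2 with $x_0=0$. ∎

### Proof of Proposition 2

Let $Y(t):=\int_0^ty$. Integrating the output equation gives $\frac d{dt}(Y-R)=\Delta-u(Y-R)$. Hence

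$$
\mathrm{cDR}(u,T)=R(T)+\int_0^Te^{-u(T-t)}\Delta(t)\,dt,
$$

and so

$$
\partial_u\mathrm{cDR}(u,T)=-\int_0^T(T-t)e^{-u(T-t)}\Delta(t)\,dt .
$$

This proves monotonicity, in the stated direction, when $\Delta$ keeps one sign.

Otherwise, since $\Delta$ is real analytic, it has a first sign change $t_1>0$. Take $T$ slightly larger than $t_1$. As $u\to0$, the slope tends to $-\int_0^T(T-t)\Delta\,dt$, which has the sign of $-\Delta$ before $t_1$. As $u\to\infty$, we have $u^2\partial_u\mathrm{cDR}\to-\Delta(T)$, which has the opposite sign. ∎

### Proof of Proposition 3

Put $v=1/u$ and

$$
\zeta_v:=\frac1{K+z_u}=\frac v{v(K+h)+r}.
$$

This is an intermediate signal for the dose $v$. On $[0,T]$,

$$
\partial_v\zeta_v=\frac r{(v(K+h)+r)^2}\le\min\Bigl\{\frac{\zeta_v}v,\ \frac u{4K_T}\Bigr\}.
$$

So condition (a) of Theorem 2 holds.

*Model 7.* The equation is $\dot y=v-\zeta_vy$, and condition (b) holds if $uy_0\le4K_T$. Theorem 2 then gives $\partial_v\mathrm{cDR}>0$, that is, $\partial_u\mathrm{cDR}<0$. For $y_0=0$ this covers all doses. For $y_0>0$, it is proved in [2, Appendix C] that the slope is positive at large doses, for every $x_0\ge0$ and $T>0$. The cDR is then nonmonotonic.

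*IFFM4.* The equation is $\dot y=\zeta_v-vy$. For $y_0>0$, the variable $\tilde y=-y$ satisfies (3) with $I=(-\infty,0)$, $\varphi(\tilde y)=-\tilde y$ and $\psi=1$. Assumption A holds and $\rho$ is linear. Condition (b) reads $\partial_v\zeta_v\le y_0$, which holds if $u\le4K_Ty_0$. Theorem 2 then gives $\partial_v\mathrm{cDR}<0$, that is, $\partial_u\mathrm{cDR}>0$.

For any $y_0\ge0$,

$$
y_u(t)=y_0e^{-t/u}+\int_0^t\frac{e^{-(t-s)/u}}{K+h(s)+ur(s)}\,ds .
$$

Thus the cDR tends to $0$ as $u\to0$, and by dominated convergence it tends to $y_0T$ as $u\to\infty$. Moreover,

$$
u\bigl(\mathrm{cDR}(u,T)-y_0T\bigr)\ge-\frac{y_0T^2}2+e^{-T/u}\int_0^T\frac{(T-s)\,ds}{(K+h(s))/u+r(s)} .
$$

The right side tends to $+\infty$ as $u\to\infty$, by monotone convergence and $r(s)=O(s)$. So at large doses the cDR exceeds both of its limits, and it is not monotonic. ∎

### Proof of Proposition 4

On $[0,1)$, $\varphi$ is positive and decreasing, $\psi\ge0$ and $\psi'>0$. Also $\dot y>0$ at $y=0$, and $\frac d{dt}(1-y)\ge-u(1-y)/K_1$. So Assumption A holds.

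Partial fractions give

$$
\rho(y)=1+\frac1{K_1+1}\left[\frac{K_2}y-\frac{K_1(K_1+K_2+1)}{K_1+1-y}\right],
$$

$$
\rho''(y)=\frac2{K_1+1}\left[\frac{K_2}{y^3}-\frac{K_1(K_1+K_2+1)}{(K_1+1-y)^3}\right].
$$

The function $\rho$ maps $(0,1)$ onto $(0,\infty)$, so $y_{\rm ss}$ always exists. Its second derivative is strictly decreasing on $(0,1]$, and

$$
\rho''(1)=\frac{2\,[K_2(K_1-1)-1]}{K_1^2}.
$$

If $K_2(K_1-1)\ge1$, then $\rho$ is convex and Theorem 3 applies.

Otherwise $\rho''<0$ on $[y_0,1]$ for some $y_0\in(0,1)$, and $\psi>0$ and $\rho'<0$ there. Apply Lemma 2 with $y_1=1$. Since $\rho(1)=0$, we have $\bar r(t)=\rho(y_0)(1-e^{-t})$. This is the step response of the stated scalar intermediate with $c=\rho(y_0)$, and for that system $y_0=y_{\rm ss}$. ∎

### Proof of Proposition 5

Fix $\alpha\ge1$. By (15), $\tilde x:=\alpha x_u$ satisfies $\dot{\tilde x}\ge f(\tilde x,\alpha u)$, and $\tilde x(0)\ge x_0$. In a cooperative system, a supersolution that starts above a solution stays above it (Kamke's comparison theorem; see [9, Chapter 3]). Hence $x_{\alpha u}\le\alpha x_u$, and therefore $z_{\alpha u}\le\alpha z_u$.

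So $z_u(t)/u$ is nonincreasing in $u$, which is condition (a) of Theorem 2. In case 1, condition (b) is immediate. In case 2, $z_v$ is constant in time and $\psi(y_0)z_v=v\varphi(y_0)$. For $u\ge v$ we then have

$$
\psi(y_0)\,\partial_uz_u\le\psi(y_0)\frac{z_u}u\le\psi(y_0)\frac{z_v}v=\varphi(y_0).
$$

Theorem 2 applies in both cases. ∎
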